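# One Geometric Series Suffices: A Short Proof of the UB3 Error Bound for Fixed-Budget Unimodal Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract—** The UB3 algorithm of Ghosh, Hanawal and Zlatanov uses $T$ pilots to search for the best of $K$ beams whose mean signal strengths are unimodal. Their main theorem bounds its error probability by an expression with a prefactor of order $\log K$. We give a shorter proof of a stronger bound, $3\exp(-T\Delta^2/72)$, where $\Delta$ is the smallest gap between neighbouring means. In every batch, the number of pilots times the number of remaining beams is at least $T$. A single estimate therefore covers all batches, and the failure probabilities sum as a geometric series. We also determine the exact worst-case error exponent of UB3.

**Index Terms—** beam alignment, unimodal bandits, fixed budget, pure exploration

## I. INTRODUCTION

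A millimeter wave transmitter has to choose a narrow beam from a limited number of noisy measurements. If the mean received signal strength (RSS) rises to one peak and then falls, a few measurements can rule out many beams at once. Ghosh, Hanawal and Zlatanov [1] build their algorithm *Unimodal Bandit for Best Beam* (UB3) on this fact. Their main result [1, Thm. 1] states that, with $T=\alpha n>K$ pilots, the probability $P_e$ of returning a wrong beam satisfies

$$
P_e\le 2(L_0-1)\,e^{-T\Delta^2/72}+4\,e^{-T\Delta^2/162},
\qquad L_0=\log_{3/2}\frac K3 . \tag{1}
$$

The proof in [1] makes three separate calculations: one for the first two batches, one for the middle batches, and one for the last. The number of batches then appears as a prefactor.

We show that one calculation is enough. If the beams compared in a batch are $d$ positions apart, their means differ by at least $d\Delta$, and each receives at least $T/(12d)$ pilots. The gap enters the error exponent squared, so the exponent grows linearly in $d$. Counted backwards from the last one, the batches therefore fail with probabilities at most $2q,2q^2,2q^3,\dots$, where $q=e^{-T\Delta^2/72}$.

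This paper makes the following contributions:

- We prove $P_e\le 3e^{-T\Delta^2/72}$ under the assumptions of [1]. This implies (1) with its stated constants and removes the factor $\log K$. No result of [1] is used.
- We show that the worst-case error exponent of UB3 is exactly $\Delta^2/36$.
- We show that the rounding, which [1] suppresses, can be carried out for every $K$ without harming the bound.

The first item does not depend on the other two.

### A. Related Work

UB3 descends from the line search of Yu and Mannor [4], whose noiseless ancestor is due to Kiefer [5]. An earlier version of UB3, analysed by the same three calculations, appears in [2]. The authors of [3] state a bound for general unimodal bandits that also has a $\log K$ prefactor. We know of no earlier analysis of UB3 that avoids this factor.

We keep the outline of [1] and [2]: find the batch that discards the best beam, reduce that event to pairwise comparisons, and use the fact that gaps grow with distance. Union bounds over batches are standard in elimination methods such as Sequential Halving [6]. Geometrically decaying failure probabilities are also a known device. Median Elimination [7] is designed around them, and Malloy and Nowak [8] reallocate the budget of compressive binary search to obtain them. Our observation is that the schedule of UB3 already has this property, and that using it shortens the proof.

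Other algorithms for unimodal bandits have different guarantees. The authors of [9] treat the fixed-confidence problem, and the authors of [10] transfer such guarantees to a fixed budget at a logarithmic cost. Those results do not bound the error of UB3.

Sec. II gives the model, and Sec. III recalls the algorithm. Sec. IV states the bounds, and Sec. V concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

There are $K\ge3$ beams, identified with the indices $1,\dots,K$. A pilot on beam $k$ yields an RSS value $r$ with mean $\mu_k$. As in [1], observations are independent and 1-sub-Gaussian, meaning that $\mathbb E\,e^{t(r-\mu_k)}\le e^{t^2/2}$ for all real $t$. The means are unimodal:

$$
\mu_1<\dots<\mu_{k^*}>\dots>\mu_K,\qquad \Delta=\min_{2\le k\le K}|\mu_k-\mu_{k-1}|>0 .
$$

We need two elementary consequences. First, if $g$ lies between $k^*$ and $k$, with $g=k^*$ allowed, then adding consecutive gaps gives

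$$
\mu_g-\mu_k\ge |g-k|\,\Delta . \tag{2}
$$

Second, let $\hat\mu_g$ and $\hat\mu_k$ be averages of $m$ observations each, and suppose $\mu_g-\mu_k\ge\varepsilon>0$. Markov's inequality with $t=m\varepsilon/2$ gives the usual Chernoff bound

$$
\Pr(\hat\mu_k\ge\hat\mu_g)\le \mathbb E\,e^{t(\hat\mu_k-\hat\mu_g)}\le e^{-t\varepsilon+t^2/m}=e^{-m\varepsilon^2/4}. \tag{3}
$$

## III. PROBLEM FORMULATION AND THE UB3 ALGORITHM

UB3 keeps an interval of surviving beams, initially all of them, and works in $L+1$ batches. Batch $l$ shares $N_l$ fresh pilots equally among a few beams, which we call *probes*. The probe with the largest empirical mean *wins*, with ties broken arbitrarily.

> **ALGO 1: UB3 [1]**
>
> 1. In each batch $l=1,\dots,L$, probe the first survivor $A$, the trisection points $B<C$, and the last survivor $D$.
>    - If $A$ or $B$ wins, discard the beams to the right of $C$.
>    - If $C$ or $D$ wins, discard the beams to the left of $B$.
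> 2. In batch $L+1$, probe the three survivors. Return the winner $\hat k$ and discard the other two.

The error probability is $P_e=\Pr(\hat k\ne k^*)$.

The analysis in [1] ignores rounding, and we adopt the same convention. Thus $L=L_0$ and the pilot counts are treated as integers, and each of the first $L$ batches keeps two thirds of the beams. Batch $l$ then starts with $j_l$ beams, where

$$
j_l=3\left(\tfrac32\right)^{L+1-l},\qquad\text{and}\qquad C-B\ge j_l/3\quad\text{for } l\le L. \tag{4}
$$

In this notation, the pilot schedule [1, Eq. (13)] is $N_1=N_2=T/j_3$ and $N_l=T/j_l$ for $l\ge3$. Hence

$$
N_l\,j_l\ge T\qquad\text{in every batch.} \tag{5}
$$

## IV. BOUNDS ON THE ERROR PROBABILITY

### A. Upper Bound for UB3

**Theorem 1.** *For every number of beams $K\ge3$ and every budget $T$, UB3 satisfies*

$$
P_e\le 3\exp\left(-\frac{T\Delta^2}{72}\right). \tag{6}
$$

*Moreover, (1) holds.*

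**Proof.** See Appendix A. ∎

**Remark 1.** For $K\ge9$ we have $2(L_0-1)\ge3$, so the first term of (1) alone bounds $P_e$. For these $K$, the theorem therefore also covers any sharpening of the second term, such as the $K$-dependent exponent in [1, Eq. (27)].

### B. Matching Lower Bound for UB3

Counting the pilots of the last batch exactly gives the true exponent. Let $\bar\Phi$ denote the upper tail of the standard normal distribution.

**Theorem 2.** *Let $L\ge2$. Then $P_e\le 6e^{-T\Delta^2/36}$. For unit-variance Gaussian observations with $\mu_k=-|k-k^*|\Delta$,*

$$
P_e\ge\bar\Phi\left(\Delta\sqrt{T/18}\right),
$$

*and hence $-T^{-1}\log P_e\to\Delta^2/36$ as $T\to\infty$.*

**Proof.** See Appendix B. ∎

**Remark 2.** The same example shows that the last-batch estimate $2e^{-T\Delta^2/18}$ in [1, Eq. (28)] needs $36$ in place of $18$ for 1-sub-Gaussian noise. By Theorem 1, the conclusion (1) is unaffected.

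### C. Effect of Rounding

Some convention on rounding is necessary. Under the literal index rules of [1] with $K=6$, for example, two moves to the right leave more than three beams. The next result shows that the properties used in our proof can be met exactly. The trisection points are rounded outwards, a boundary probe may be discarded together with the beams beyond it, and the first cut is shortened to absorb the rounding of $L_0$.

**Proposition 1.** *Let $K\ge4$ be any integer and put $L=\lceil L_0\rceil$. The probes and cuts can be chosen so that the spacing in (4) holds and exactly three beams reach the last batch. With this choice:*

1. *If the pilot counts are rounded up, then (6) and (1) hold, and at most $T+4L+3$ pilots are used.*
2. *If they are rounded down and none becomes zero, then (1) holds, and at most $T$ pilots are used. No count becomes zero when $T\ge3K$.*

**Proof.** See Appendix C. ∎

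## V. CONCLUSION

The error bound for UB3 follows from the relation $N_lj_l\ge T$, one Chernoff estimate and a geometric series. The last batch determines the worst-case exponent, and all earlier batches together cost only a constant factor. The bound still depends on the smallest gap over all neighbouring beams. We have not addressed whether another fixed-budget policy can depend only on the gaps next to the peak, as the lower bounds in [1] do.

## APPENDIX

### A. Proof of Theorem 1

Put $q=e^{-T\Delta^2/72}$. Fix a batch $l\le L+1$, write $d=j_l/3$, and condition on any past in which $k^*$ has survived. The probes are then fixed, and their observations are fresh.

If $l\le L$ and $B<k^*<C$, the batch cannot discard $k^*$. Otherwise it can do so only if one of two *rivals* has an empirical mean at least that of a *guard*:

| Situation | Guard | Rivals |
|---|---|---|
| $l\le L$ and $k^*\le B$ | $B$ | $C,\ D$ |
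| $l\le L$ and $k^*\ge C$ | $C$ | $A,\ B$ |
| $l=L+1$, so $d=1$ | $k^*$ | the other two beams |

The guard lies between $k^*$ and each rival, at distance at least $d$ from that rival. By (2), its mean is larger by at least $d\Delta$. By (5), each probe receives $m\ge N_l/4\ge T/(12d)$ pilots. So (3) gives

$$
\Pr(\text{batch } l \text{ discards } k^*)\le 2e^{-md^2\Delta^2/4}\le 2q^{3d/2}\le 2q^{L+2-l}. \tag{7}
$$

The last step holds because $3d/2=(3/2)^{L+2-l}$ and $(3/2)^s\ge s$ for every positive integer $s$. Summing over the batches,

$$
P_e\le 2(q+q^2+\cdots)=\frac{2q}{1-q}.
$$

Rearranging gives $P_e\le 2q+qP_e\le3q$, which is (6).

It remains to compare with (1). For $K\ge4$ we have $2(L_0-1)\ge-1$, so the right side of (1) is at least $3e^{-T\Delta^2/162}\ge3q$. For $K=3$ it is at least $2q$, and (7) gives $P_e\le2q$ because there is only one batch. ∎

### B. Proof of Theorem 2

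The upper bound is $6q^2$, so we may assume $q\le1/2$. In the last batch $m=T/9$, and the first inequality in (7) gives $2q^2$. The other batches contribute at most $2(q^2+q^3+\cdots)\le4q^2$.

For the lower bound, condition on the three consecutive beams that reach the last batch. If $k^*$ is not among them, UB3 errs. Otherwise a neighbour $k$ of $k^*$ is among them too. The difference $\hat\mu_k-\hat\mu_{k^*}$ is then normal with mean $-\Delta$ and variance $18/T$. UB3 errs whenever this difference is positive, which has probability $\bar\Phi(\Delta\sqrt{T/18})$. The limit follows from $\log\bar\Phi(z)\sim-z^2/2$ as $z\to\infty$. ∎

### C. Proof of Proposition 1

Define $j_l$ by (4) and put $d_l=j_l/3$. Then $2d_l=3d_{l+1}$ and $2d_1<K\le3d_1$, and $d_l>1$ for $l\le L$.

Maintain a real interval $(a,b]$, initially $(0,K]$, whose integers are the surviving beams. In batch $l\le L$, take

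$$
B=\max\{A,\lfloor b-2d_l\rfloor\},\qquad C=\lceil a+2d_l\rceil .
$$

Coinciding probes are sampled once. If $A$ or $B$ wins, keep $(a,a+2d_l]$, which discards only beams $k\ge C$. Otherwise keep $(b-2d_l,b]$, which discards only beams $k\le B$. The table in Appendix A already allows for these boundary cases.

From batch 2 onwards the interval has length exactly $3d_l$. The last interval is therefore half-open of length 3, and it contains exactly three beams.

The interval $[a+2d_l,b]$ contains an integer: it contains $K$ if $l=1$, and has length $d_l>1$ otherwise. Hence $C\le D$. If $B=\lfloor b-2d_l\rfloor$, then

$$
C-B\ge4d_l-(b-a)\ge d_l .
$$

If not, then $(a,b-2d_l]$ contains no integer, which forces $l=1$ and $2d_1>K-1$. In that case $B=1$ and $C=K$, so $C-B\ge K/2>d_1$. This proves the spacing in (4).

Rounding the pilot counts up preserves $m\ge T/(12d_l)$ and adds at most one pilot for each of at most $4L+3$ probes. Appendix A then applies unchanged, which proves part 1.

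For part 2, note that $\lfloor y\rfloor\ge y/2$ when $y\ge1$. Appendix A therefore applies with $T/2$ in place of $T$, and gives

$$
P_e\le3e^{-T\Delta^2/144}\le3e^{-T\Delta^2/162}.
$$

As shown there, this is at most the right side of (1). Finally, $j_3=2j_2/3<2K/3$, so every unrounded count is at least $T/(4j_3)>3T/(8K)$. This exceeds 1 when $T\ge3K$. ∎
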